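# Minimax Estimation of the Diffusion Matrix under a Constant Fraction of Arbitrary Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $d$-dimensional diffusion with unknown drift is sampled at $n$ closely spaced times, and an adversary who sees the whole path replaces a fraction $\epsilon$ of the observations. For independent Gaussian data, such contamination forces an error of order $\epsilon$ in the covariance matrix, however large the sample. We prove that the diffusion matrix has no such floor: it can be estimated consistently for every $\epsilon<1/2$. For $\epsilon$ bounded away from $1/2$, the minimax rate in operator norm is
$$\sqrt{\frac dn}+\frac{\epsilon}{\log(2+n\epsilon^2/d)},$$
and it is attained without knowledge of $\epsilon$. For scalar Brownian motion we determine the exact asymptotic minimax bias curve in terms of one universal constant. We also give a nearly linear-time estimator, built from medians, that is optimal up to a factor $\log\log n$ for fixed $0<\epsilon<1/4$.

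## 1 Introduction

Robust inference for a discretely observed diffusion usually treats the increments as nearly independent Gaussian vectors and downweights the unlikely ones. Barick (2026) develops this approach in several dimensions, using the minimum density power divergence estimator (MDPDE). The theorems there concern clean data, while the simulations corrupt up to 20% of the observed positions. This leaves open how accurately the diffusion matrix $\Sigma$ can be recovered when a fixed fraction of the positions is wrong.

Classical theory suggests an error of order $\epsilon$. Corrupting a fraction $\epsilon$ of the positions corrupts up to a fraction $2\epsilon$ of the increments, and for independent data the resulting bias cannot be removed. We show that this answer is incorrect, even when the times and values of the outliers are chosen after inspecting the path.

The reason is that a corrupted path must return to the true one at every untouched observation. A Brownian path displays its volatility on about $\log n$ time scales. Changing the apparent volatility by a relative amount $\delta$ on one scale costs a fraction of order $\delta$ of the observations. Our main technical result is that these costs accumulate over scales, whatever the adversary does. A budget $\epsilon$ therefore buys a distortion of order only $\epsilon/\log n$.

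Section 2 reviews earlier work. Section 3 introduces a distance between paths, constructs the estimator and states the main results. Section 4 gives the fast estimator, and Section 5 concludes. The Appendix contains the proofs of the theorems, followed by the lemmas they use.

## 2 Literature Survey

The density power divergence is due to Basu et al. (1998). It was applied to ergodic diffusions by Lee and Song (2013) in one dimension and by Barick (2026) in several. La Vecchia and Trojani (2010) and Nakagawa and Shimizu (2026) measure robustness for diffusions through influence functions. The closest guarantee under contamination is that of Eguchi and Masuda (2025), who obtain $\sqrt n$-asymptotic mixed normality for volatility parameters in the presence of finitely many jumps and spikes. We know of no earlier consistency result for a non-vanishing fraction of arbitrary outliers.

For independent data, minimax bias goes back to Huber (1964). Chen, Gao and Ren (2018) proved that the minimax rate for a Gaussian covariance matrix in Huber's model is $\sqrt{d/n}+\epsilon$. Logarithmic improvements are known when outliers are restricted to mean shifts independent of the noise (Kotekal and Gao, 2024). We impose no such restriction. Chen, Koehler, Moitra and Yau (2021) allow a constant fraction of corrupted measurements in a linear dynamical system, but their target is the trajectory.

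We use several standard ideas. Our path distance is a softened form of the $\bar d$-distance of Ornstein (1973). The tournament of tests follows Le Cam (1973) and Birgé (2006). The lower bound combines Lévy's midpoint construction with the usual spiked-covariance calculation, as in Berthet and Rigollet (2013). Local smoothing of prices is the basis of pre-averaging (Jacod et al., 2009), for which Donker van Heel and Shephard (2026) give a robust version. The new ingredients are the product inequality and the induction on scales in Lemmas A.3 and A.4.

## 3 Minimax Theory for Contaminated Diffusion Processes

### 3.1 A Distance between Paths

Let $S=(S_1,\dots,S_m)$ be a random walk with independent $N(0,1)$ steps. For $x,y\in\mathbb R^m$, put
$$\rho_m(x,y)=\min_{\xi\in\mathbb R}\frac1m\sum_{i=1}^m\min\{1,|x_i-y_i-\xi|\}.$$
This is a complete separable metric on paths modulo additive constants. It is at most the fraction of coordinates in which $x$ and $y$ differ. Define
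$$D(m,\delta)=\inf \mathbb E\,\rho_m(S,e^{-\delta}S'),\qquad A(m,\delta)=1-D(m,\delta),$$
where the infimum is over all couplings of two copies $S,S'$ of the walk. No adaptedness is required. Write $g(y)=y/(1+y)$.

**Theorem 1 (Separation of random walks).** *There is a universal $c>0$ such that, for all $m\ge2$ and $\delta>0$,*
$$g\big(c\min(\delta,1)\log m\big)\le D(m,\delta)\le 5\delta\log m .$$

Thus two walks whose volatilities differ by much more than $1/\log m$ agree at a vanishing fraction of times under every coupling.

By Kantorovich–Rubinstein duality (Villani, 2009, Theorem 5.10), the infimum is attained, and there is a function $F_{m,\delta}$, 1-Lipschitz for $\rho_m$, with
$$\mathbb EF_{m,\delta}(S)-\mathbb EF_{m,\delta}(e^{-\delta}S)=D(m,\delta).\tag{3.1}$$
By symmetrizing and adding a constant, we take $F_{m,\delta}$ to be even with values in $[0,1]$.

### 3.2 Estimation and Main Results

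Let $W$ be a $d$-dimensional Brownian motion for a filtration $(\mathcal F_t)$, and let
$$dX_t=a_t\,dt+\Sigma^{1/2}dW_t .$$
The positive definite matrix $\Sigma$ and the progressively measurable drift $a$ are unknown. Norms of matrices are operator norms.

**Assumption 3.1.** For some $\Gamma\ge0$, the process $b_t=\Sigma^{-1/2}a_t$ satisfies $\mathbb E|b_t|^2\le\Gamma$ and $\mathbb E|b_t-b_s|^2\le\Gamma^2|t-s|$ for all $s,t\ge0$.

**Example 1.** The assumption holds if $a_t=a(X_t)$ with $a$ Lipschitz and $\sup_t\mathbb E|X_t|^2<\infty$. It therefore covers the model of Barick (2026). For $a_t=-\lambda X_t$ with $\lambda\ge0$ and $X_0=0$, one may take $\Gamma=\lambda d$.

Given a sampling step $h>0$, call $Y=(Y_1,\dots,Y_n)$ an **$\epsilon$-contamination** if $Y_i=X_{ih}$ for all but at most $\epsilon n$ indices. The exceptional indices and values may depend on the whole path, on the parameters and on extra randomness.

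**Remark 1.** The MDPDE of $\Sigma$ is inconsistent even under benign contamination. Take zero drift and $h\to0$, and add a Gaussian vector of fixed size to each position independently with probability $\epsilon>0$. Let $Q_i$ be the squared Mahalanobis length of the $i$th increment under the fitted covariance. For tuning parameter $\alpha>0$, differentiating the criterion along the ray through the estimate gives
$$\frac1n\sum_i(d-Q_i)e^{-\alpha Q_i/2}=\alpha d(1+\alpha)^{-1-d/2}.$$
The right side is the mean of a summand when $Q_i\sim\chi^2_d$. If the estimator were consistent, increments touching an outlier would have $Q_i\to\infty$ in probability. The left side would then tend to $(1-\epsilon)^2$ times the right side, a contradiction.

**The estimator.** Fix $\epsilon_0\in(0,1/2)$ and a confidence parameter $\tau\ge0$. Put
$$\gamma=\tfrac12-\epsilon_0,\qquad v=\sqrt{\frac{d+\tau}n},\qquad r(v,\epsilon)=v+\frac{\epsilon}{\log(2+\epsilon/v)} .$$
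For $F:\mathbb R^m\to\mathbb R$ and $y\in\mathbb R^n$, let $\bar F(y)$ be the average of $F$ over the first $\lfloor n/m\rfloor$ consecutive disjoint blocks of length $m$ in $y$. Write $P_\vartheta F=\mathbb EF(e^\vartheta S)$.

Let $\mathcal N$ be a $1/4$-net of the unit sphere with at most $9^d$ points. For $u\in\mathcal N$, we estimate $\theta=\frac12\log u^\top\Sigma u$ from $y_i=u^\top Y_i/\sqrt h$ as follows.

1. *Pilot.* Let $k=\lceil4/\gamma\rceil$ and $U=\rho_k(\cdot,0)$. The function $s\mapsto\mathbb EU(e^sS)$ increases from $0$ to $1-1/k$. Fix $s_1\ge1$ with $\mathbb EU(e^{-s_1}S)\le\gamma/2$ and $\mathbb EU(e^{s_1}S)\ge1-\gamma/2$. Set $\tilde\theta=\inf\{\vartheta:\bar U(e^{-\vartheta}y)\le1/2\}$, or $0$ if this is not finite.

2. *Candidates.* These are the points of $v\mathbb Z$ within distance $s_1+1$ of $\tilde\theta$. Their mutual distances are at most $s_0=2s_1+2$.

3. *Comparisons.* For candidates $\vartheta$ and $\vartheta-jv$ with $j\ge16$, let $m=\lfloor j^{1/4}\rfloor$ and $F=F_{m,jv}(e^{-\vartheta}\,\cdot)$. The candidate whose expectation of $F$ is closer to $\bar F(y)$ *beats* the other. Ties go to the smaller candidate.

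4. *Selection.* The score of a candidate is its largest distance to a candidate that beats it, or $0$ if there is none. Let $\hat\theta_u$ minimize the score.

Finally, let $\hat\Sigma$ minimize $\max_{u\in\mathcal N}|u^\top Mu-e^{2\hat\theta_u}|$ over positive semidefinite matrices $M$. The construction uses neither $\epsilon$ nor any information about the drift.

**Theorem 2 (Upper bound).** *There is a constant $C$, depending only on $\epsilon_0$, with the following property. Suppose Assumption 3.1 holds and $n\ge C(d+\tau)$. Then, with probability at least $1-e^{-\tau}-\Gamma h/v$,*
$$\|\hat\Sigma-\Sigma\|\le C\|\Sigma\|\,r(v,\epsilon)$$
*simultaneously for all $\epsilon\le\epsilon_0$ and all $\epsilon$-contaminations. This remains true if the unreplaced observations only satisfy $|\Sigma^{-1/2}(Y_i-X_{ih})|\le\sqrt{h/n}$.*

For a fixed model, the term $\Gamma h/v$ vanishes under the usual condition $nh^2\to0$. Choosing $\tau$ so that $v=\max(h^{1/2},n^{-1/4})$ gives the following.

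**Corollary 1 (Consistency).** *Fix a model satisfying Assumption 3.1 and any $\epsilon<1/2$. If $n\to\infty$ and $h\to0$, then $\Sigma$ can be estimated consistently, uniformly over $\epsilon$-contaminations. If also $nh^2\le1$, the error is $O_P(1/\log n)$.*

The threshold $1/2$ is optimal, since at $\epsilon=1/2$ the data may consist of halves of two unrelated paths. The last sentence of Theorem 2 allows state-dependent and stochastic volatility.

**Corollary 2 (Spot covariance).** *Let $dX_t=a_tdt+\Lambda_tdW_t$, where $\sup_t\mathbb E|a_t|^2<\infty$ and $\Lambda$ is progressively measurable and symmetric, with eigenvalues bounded below by a positive constant. Suppose $\mathbb E\|\Lambda_t-\Lambda_s\|^2=O(|t-s|^{2H})$ for some $H\in(0,1/2]$. Apply the estimator, with $\tau=\sqrt n$, to the $n=\lfloor h^{-H/2}\rfloor$ observations following a fixed time $t_0$. Then, as $h\to0$,*
$$\|\hat\Sigma-\Lambda_{t_0}^2\|=O_P\big(1/\log(1/h)\big),$$
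*uniformly over $\epsilon_0$-contaminations of these observations.*

The rate in Theorem 2 cannot be improved, even for an ergodic process with known drift.

**Theorem 3 (Lower bound).** *There is a universal $c>0$ with the following property. Let $n\ge d$, $h>0$, $\lambda\ge0$ and $0\le\epsilon\le1/2$, and let $a_t=-\lambda X_t$ and $X_0=0$. For every estimator $\hat\Sigma$, there are a matrix $I\preceq\Sigma\preceq2I$ and an $\epsilon$-contamination such that*
$$\mathbb P\Big(\|\hat\Sigma-\Sigma\|\ge c\,r\big(\sqrt{d/n},\epsilon\big)\Big)\ge\frac14 .$$

Theorems 2 and 3 give the minimax rate stated in the abstract whenever $d/n$ and $\Gamma h\sqrt{n/d}$ are below small constants. In the scalar case we can also find the exact dependence on $\epsilon$, up to the breakdown point.

**Theorem 4 (Exact minimax bias curve).** *There is a universal $\kappa\in(0,5]$ with the following property. Let $d=1$ and $X=\sigma W$, fix $0<\epsilon<1/2$, and put*
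$$z(\epsilon)=\frac1{2\kappa}\log\frac1{1-2\epsilon},\qquad
\mathcal P_n(z)=\inf_{\hat\sigma}\sup_{\sigma>0,\;Y}\mathbb P\Big(\Big|\log\frac{\hat\sigma}\sigma\Big|>\frac z{\log n}\Big),$$
*where $Y$ ranges over $\epsilon$-contaminations. Then $\mathcal P_n(z)\to0$ if $z>z(\epsilon)$, and $\liminf_n\mathcal P_n(z)\ge1/2$ if $z<z(\epsilon)$.*

## 4 An Explicit Estimator

The functions $F_{m,\delta}$ solve transport problems, and we do not claim that they can be computed efficiently. Most of the gain is available from medians alone. By polarization, it suffices to estimate $\sigma=(u^\top\Sigma u)^{1/2}$ from $y_i=u^\top Y_i/\sqrt h$ for finitely many unit vectors $u$.

For large $n$, put
$$q=\lceil\log n\rceil^3,\qquad K=q^2,\qquad J=\Big\lfloor\frac{\log n}{8\log K}\Big\rfloor .$$
Discard fewer than $K^J$ final observations so that $K^J$ divides $n$. For $0\le j\le J$, split the indices into consecutive *cells* of length $K^j$. A cell $I$ of level $j\ge1$ has $K$ children. Let $\tilde y_1,\dots,\tilde y_K$ be the medians of $y$ over these children, and put
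$$\hat\sigma_I=\frac{\operatorname{median}\{|\tilde y_{l+q}-\tilde y_l|:1\le l\le K-q\}}{\Phi^{-1}(3/4)\sqrt{qK^{j-1}}},$$
where $\Phi$ is the standard normal distribution function. Let $\check\sigma$ be the weighted median of all the $\hat\sigma_I$, with weights $|I|/(nJ)$. With linear-time selection, this takes $O(n\log n)$ operations.

**Theorem 5 (Multiscale median).** *Fix a model satisfying Assumption 3.1 and $\epsilon<1/4$, and suppose $nh^2\le1$. There is $C=C(\epsilon)$ such that, with probability tending to one, all $\epsilon$-contaminations satisfy*
$$\Big|\frac{\check\sigma}\sigma-1\Big|\le C\,\frac{\log\log n}{\log n}.$$

## 5 Conclusion

Outliers in the positions of a diffusion are less harmful than outliers in an independent sample of its increments. Using many time scales removes the classical bias of order $\epsilon$, and Theorems 2–4 determine how quickly it disappears. The gain is logarithmic, and we have not studied its size in finite samples. The value of $\kappa$ remains open, as does the existence of a fast estimator with exactly the minimax rate.

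## Appendix

### A1 Proof of Theorems

#### Proof of Theorem 1 (Separation)

The upper bound follows from Lemma A.1(c).

For the lower bound, apply Lemma A.4 with $m_0=2$, $\delta_0=\max(1,\delta)$ and $\beta=c_0/\delta_0$, where $c_0$ comes from Lemma A.2(c). This gives integers $m_k$ with
$$\log m_k\le C2^k,\qquad D(m_k,\delta)\ge g\big(c2^k\min(\delta,1)\big),$$
with universal constants. For $m$ above a universal threshold, take the largest $k$ with $C2^k\le\frac12\log m$. Lemma A.2(b) yields
$$D(m,\delta)\ge(1-m^{-1/2})g(y),\qquad y=c'\min(\delta,1)\log m .$$
The right side is at least $g(y/2)$ when $m^{-1/2}\le1/(2+y)$, which holds after increasing the threshold. For $m$ below the threshold, use Lemma A.2(c). ∎

#### Proof of Theorem 2 (Upper bound)

Constants depend only on $\epsilon_0$. We may assume that $v$ is smaller than any given such constant. In particular, all block lengths used are at most $n/2$. For $u\in\mathcal N$, let $x_i=u^\top X_{ih}/\sqrt h$, and let $\theta^*$ be a point of $v\mathbb Z$ nearest to $\theta$.

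**Step 1: an event for the clean path.** Let $R_m$ be as in Lemma A.5. We require the following.

- (i) $R_m\le m^3v$ for all $2\le m\le n$.
- (ii) For every $u$, both functions $F=U(e^{-\theta\pm s_1}\cdot)$ satisfy $|\bar F(x)-P_\theta F|\le R_k+\gamma/8$.
- (iii) For every $u$ and $j_0\le j\le s_0/v$, the functions comparing $\theta^*$ with $\theta^*\pm jv$ satisfy $|\bar F(x)-P_\theta F|\le R_m+j^{1/2}v$.

Here $j_0\ge16$ is a large constant, and all these functions are deterministic. By Markov's inequality, (i) fails with probability at most $\sum_{m\ge2}\Gamma h/(m^2v)\le\Gamma h/v$. By Lemma A.5, (ii) or (iii) fails with probability at most
$$4\cdot9^d\Big(e^{-n\gamma^2/(64k)}+\sum_{j\ge j_0}e^{-(d+\tau)j^{3/4}}\Big)\le e^{-\tau}.$$
The rest of the proof is deterministic on the event (i)–(iii).

Each function above has the form $F_0(e^{-\vartheta}\cdot)$, with $F_0$ 1-Lipschitz for $\rho_m$ and $\vartheta\ge\theta-s_1$. Unreplaced observations satisfy $|y_i-x_i|\le e^\theta v$. Hence
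$$|\bar F(y)-\bar F(x)|\le\frac{\epsilon n}{m\lfloor n/m\rfloor}+e^{s_1}v\le\epsilon+\frac mn+e^{s_1}v .\tag{A.1}$$

**Step 2: the pilot.** By (i), (ii) and (A.1), the two pilot functions satisfy $|\bar F(y)-P_\theta F|\le\epsilon_0+\gamma/4$. Therefore
$$\bar U(e^{-\theta-s_1}y)<\tfrac12<\bar U(e^{-\theta+s_1}y).$$
Since $\bar U(e^{-\vartheta}y)$ is nonincreasing in $\vartheta$, we get $|\tilde\theta-\theta|\le s_1$. In particular, $\theta^*$ is a candidate.

**Step 3: the comparisons.** Write $r=r(v,\epsilon)$. Consider a candidate at distance $s=jv\ge C_1r$ from $\theta^*$, where $C_1\ge j_0$, so that $j\ge j_0$. Lemma A.1(a) gives $|P_\theta F-P_{\theta^*}F|\le v\sqrt m$. Together with (i), (iii) and (A.1), this gives
$$|\bar F(y)-P_{\theta^*}F|\le\epsilon+C_2j^{-1/4}s ,\tag{A.2}$$
where $C_2$ does not depend on $j_0$ or $C_1$.

We have $s\le s_0$ and $\log m\ge\frac18\log j$. By (3.1) and Theorem 1, the expectations of $F$ under the two candidates differ by at least $G=g(c_1s\log j)$.

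First, $G\ge c_1s/(1+c_1s_0)$. So $\gamma G>2C_2j^{-1/4}s$ if $j_0$ is large.

Second, put $w=\epsilon/v$. Then
$$j\ge3r/v=3+\frac{3w}{\log(2+w)}\ge\sqrt{2+w},$$
so $s\log j\ge C_1\epsilon/2$. For large $C_1$ it follows that
$$G\ge g(2\epsilon/\gamma)=\frac{2\epsilon}{\gamma+2\epsilon}\ge\frac{2\epsilon}{1-\gamma}.$$

Adding the bounds on $\gamma G$ and $(1-\gamma)G$ shows that the right side of (A.2) is less than $G/2$. Thus $\theta^*$ beats every candidate at distance at least $C_1r$. Its score is below $C_1r$, while each such candidate has score at least $C_1r$. Consequently,
$$|\hat\theta_u-\theta|\le\min\{(C_1+1)r,\,s_0\}.$$

**Step 4: the matrix.** Step 3 gives $|e^{2\hat\theta_u}-u^\top\Sigma u|\le Cr\|\Sigma\|$ for all $u\in\mathcal N$. By the definition of $\hat\Sigma$ and the net property,
$$\|\hat\Sigma-\Sigma\|\le2\max_{u\in\mathcal N}|u^\top(\hat\Sigma-\Sigma)u|\le4Cr\|\Sigma\|.\qquad∎$$

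#### Proof of Corollary 2

Put $X^0_s=X_{t_0}+\Lambda_{t_0}(W_{t_0+s}-W_{t_0})$. Doob's inequality and the moment bounds give
$$\sup_{s\le nh}|X_{t_0+s}-X^0_s|=O_P\big((nh)^{1/2+H}\big).$$
This is $o_P(\sqrt{h/n})$, because $n^{1+H}h^H\le h^{H/4}$. Apply Theorem 2, including its last sentence, to $X^0$ conditionally on $\mathcal F_{t_0}$, with $\Gamma=0$. ∎

#### Proof of Theorem 3 (Lower bound)

**Step 1: parameters.** Let $v=\sqrt{d/n}$. If $\epsilon\le v$, put $L=0$ and $\delta=v/4$. Otherwise put $L=\lceil\log_2(\epsilon^2/v^2)\rceil$ and $\delta=\epsilon/(8L)$. Let $K=\lceil n2^{-L}\rceil$, which is at most $2d/\epsilon^2$ in the second case. In both cases,
$$K\delta^2\le d/16,\qquad L\delta\le\epsilon/8,\qquad c\,r(v,\epsilon)\le\delta\le1/4 .$$
Let $\Sigma_\xi=I+\delta\xi\xi^\top$, with $\xi$ uniform on $\{\pm d^{-1/2}\}^d$.

**Step 2: the coarse skeleton.** Call $(X_{j2^Lh})_{1\le j\le K}$ the skeleton. An invertible linear map, not depending on $\Sigma$, turns it into $K$ independent $N(0,\Sigma)$ vectors. By Gaussian integration, the $\chi^2$-divergence of its mixture law from its law under $I$ satisfies
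$$1+\chi^2=\mathbb E\big(1-\delta^2\langle\xi,\xi'\rangle^2\big)^{-K/2}\le\mathbb Ee^{K\delta^2\langle\xi,\xi'\rangle^2}\le(1-2K\delta^2/d)^{-1/2}.$$
Here $\xi'$ is an independent copy of $\xi$. The last step holds because the even moments of $\langle\xi,\xi'\rangle$ are at most those of $N(0,1/d)$. The total variation distance is therefore at most $\frac12\sqrt{\chi^2}\le1/4$.

**Step 3: the fine scales.** Given the values of $X$ at the ends of an interval, its midpoint is Gaussian. The mean does not depend on $\Sigma$, and the covariance is a known scalar multiple of $\Sigma$.

Let $X$ have parameter $\Sigma_\xi$. Construct $Z$ with the same skeleton, filling in successive midpoints according to the parameter $I$. By Lemma A.1(a) and (b), we can couple them so that $\mathbb P(Z_i\ne X_{ih})\le L\delta$ for all $i$.

The adversary outputs $Z$ if it is an $\epsilon$-contamination, and the clean data otherwise. By Markov's inequality, the second case has probability at most $1/8$.

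The mixture law of $Z$ is within total variation distance $1/4$ of the clean law under $I$, because both use the same conditional law given the skeleton. So the mixture law of $Y$ is within distance $1/2$ of that clean law. Since $\|\Sigma_\xi-I\|=\delta$,
$$\mathbb P_I\big(\|\hat\Sigma-I\|\ge\delta/2\big)+\mathbb E_\xi\,\mathbb P_\xi\big(\|\hat\Sigma-\Sigma_\xi\|\ge\delta/2\big)\ge\tfrac12 .\qquad∎$$

#### Proof of Theorem 4 (Exact bias curve)

Let $\kappa$ be the constant of Lemma A.6.

**Step 1: upper bound.** Fix $z(\epsilon)<z'<z$. Use the pilot of Section 3.2, a grid of mesh $(\log n)^{-2}$, and block length $m=\lfloor n/\log^2n\rfloor$ in every comparison. The grid point $\theta^*$ nearest to $\theta=\log\sigma$ is a candidate with probability tending to one.

There are $O(\log^2n)$ functions comparing $\theta^*$ with grid points within distance $s_0$. For each of them:

- contamination changes $\bar F$ by at most $\epsilon+m/n$;
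- Lemma A.1(c) gives $|P_\theta F-P_{\theta^*}F|\le5/\log n$;
- Lemma A.5, with $\Gamma=0$, bounds the probability of a sampling error above $t$ by $2e^{-t^2\log^2n}$.

Hence $|\bar F(y)-P_{\theta^*}F|\le\epsilon+o_P(1)$, uniformly over these functions, over $\sigma$ and over contaminations.

Next, apply Lemma A.6 along subsequences on which $s\log m$ converges, and Theorem 1 along those on which it tends to infinity. This gives
$$\liminf_n\ \inf_{2z'/\log n\le s\le s_0}D(m,s)\ge1-e^{-2\kappa z'}>2\epsilon .$$
So, with probability tending to one, $\theta^*$ beats every candidate at distance at least $2z'/\log n$.

Any two candidates with this property are less than $2z'/\log n$ apart. Estimate $\theta$ by the midpoint of the smallest and largest of them, or by $0$ if there are none. With probability tending to one, the error is at most $z'/\log n+(\log n)^{-2}\le z/\log n$.

**Step 2: lower bound.** Choose $\mu>0$ with $2z<\mu<2z(\epsilon)$, and put $\delta=\mu/\log n$. Then $e^{-\kappa\mu}>1-2\epsilon$. By Lemma A.7, samples with volatilities $1$ and $e^{-\delta}$ can be coupled to differ in at most $2\lfloor\epsilon n\rfloor$ places, with probability tending to one.

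On this event, form $Y$ by taking half of the differing values from each sample. The same $Y$ is then an $\epsilon$-contamination of both. Off the event, leave both samples unchanged. On the event, every estimator errs by at least $\delta/2>z/\log n$ for one of the two parameters. The two error probabilities therefore sum to at least $1-o(1)$. ∎

#### Proof of Theorem 5 (Multiscale median)

Discarding the final observations changes $\epsilon$ by $o(1)$, which is absorbed by slightly increasing $\epsilon$. Choose $Q$ with $2\epsilon(1+1/Q)<1/2$.

**Step 1: the adversary's budget.** Call a cell *captured* if at least half of its observations are replaced. Call it *lost* if it is contained in a captured cell, possibly itself. The maximal captured cells are disjoint and have total length at most $2\epsilon n$. Hence lost cells have total weight at most $2\epsilon$.

Let $\eta_I$ be the fraction of captured children of $I$. If $I$ is not lost, its captured children are maximal. Summing over all levels at once,
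$$\sum_{I\text{ not lost}}|I|\,\eta_I\le2\epsilon n .$$
Thus the cells with $\eta_I>Q/J$ have total weight at most $2\epsilon(1+1/Q)$.

**Step 2: the clean path.** Let $x_i=u^\top X_{ih}/\sqrt h$. Within a cell of level $j$, measure lengths in units of $\sigma\sqrt{qK^{j-1}}$. Let $\zeta_l$ be the increment of $x$ from the first index of child $l$ to that of child $l+q$. Put $z_0=\Phi^{-1}(3/4)$, and choose $C'$ so that, for large $J$,
$$\big|\mathbb P(|N(0,1)|\le z_0\pm C'/J)-\tfrac12\big|\ge(4Q+2)/J .$$
Call the cell *regular* if both of the following hold:

- $x$ has range at most $1/J$ on each child;
- at the two points $z_0\pm C'/J$, the empirical distribution function of the $|\zeta_l|$ is within $1/J$ of that of $|N(0,1)|$.

For zero drift, the first condition fails with probability at most $2Ke^{-q/(8J^2)}=o(1)$. The $\zeta_l$ are then standard normal and $q$-dependent, so Chebyshev's inequality bounds the failure probability of the second by $O(J^2/q)=o(1)$. By (A.3) below, the drift changes these probabilities by at most $(\Gamma K^Jh)^{1/2}=o(1)$. Irregular cells therefore have total weight $o_P(1)$.

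**Step 3: the medians.** Consider a regular cell with $\eta_I\le Q/J$. On an uncaptured child, the median of $y$ lies between the minimum and maximum of $x$. So all but a fraction $2\eta_IK/(K-q)\le4Q/J$ of the normalized values $|\tilde y_{l+q}-\tilde y_l|$ are within $2/J$ of $|\zeta_l|$. Their median is then within $(C'+2)/J$ of $z_0$, and hence $|\hat\sigma_I/\sigma-1|\le C/J$.

With probability tending to one, such cells have total weight above $1/2$ for every contamination. The same bound therefore holds for $\check\sigma$. Finally, $J\asymp\log n/\log\log n$. ∎

### A2 Some Lemmas with Proofs

**Lemma A.1 (Midpoint coupling).**

*(a) The total variation distance between $N(0,I_k)$ and $N(0,e^{-2\delta}I_k)$ is at most $\delta\sqrt k$.*

*(b) Let two Markov paths on $\{0,\dots,2^L\}$ have the same end values. Suppose that whenever they agree at both ends of a dyadic interval, their conditional laws at its midpoint are within total variation distance $\delta$. Then they can be coupled to differ at each index with probability at most $L\delta$.*

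*(c) For $m\ge2$, the walks $S$ and $e^{-\delta}S'$ can be coupled to differ at each index $i\le m$ with probability at most $5\delta\log m$.*

*Proof.* (a) The relative entropy of the second law with respect to the first is $\frac k2(e^{-2\delta}-1+2\delta)\le k\delta^2$. Apply Pinsker's inequality.

(b) Generate midpoints level by level, using maximal couplings independently in different intervals. An index is interior to at most $L$ nested dyadic intervals. The paths agree there if all the corresponding couplings succeed.

(c) Let $L=\lceil\log_2m\rceil$. Couple the values at time $2^L$ maximally and apply (b). The bound is $(L+1)\delta\le5\delta\log m$. ∎

**Lemma A.2 (Elementary properties).**

*(a) $D(m,\delta+\delta')\le D(m,\delta)+D(m,\delta')$.*

*(b) If $N\ge m$, then $D(N,\delta)\ge\frac mN\lfloor N/m\rfloor D(m,\delta)\ge(1-m/N)D(m,\delta)$.*

*(c) There is a universal $c_0\in(0,1/2]$ with $D(m,\delta)\ge c_0\min(\delta,1)$ for all $m\ge2$.*

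*Proof.* (a) Use the triangle inequality for the transport distance, together with $\rho_m(e^{-\delta}x,e^{-\delta}y)\le\rho_m(x,y)$.

(b) Split the indices into blocks of length $m$, and allow a separate shift on each block.

(c) We have $\rho_2(x,0)=\frac12\min(1,|x_2-x_1|)$. For $Z\sim N(0,1)$, the triangle inequality gives $D(2,\delta)\ge\frac12(1-e^{-\delta})\,\mathbb E[|Z|;|Z|\le1]$. Now apply (b). ∎

Write $\phi(z)=\max(1-|z|,0)$. Given a coupling $(S,S')$ and a random shift $\xi$, write $\Delta_i=S_i-e^{-\delta}S'_i-\xi$. Then $A(N,\delta)$ is the maximum of $N^{-1}\sum_{i\le N}\mathbb E\phi(\Delta_i)$ over couplings and shifts.

**Lemma A.3 (Product inequality).** *Let $m,K,m'$ be positive integers, $M=mK^2$ and $N=Mm'$. Every coupling and shift satisfy*
$$\frac1N\sum_{i\le N}\mathbb E\phi(\Delta_i)\le A(m,\delta)\,\frac1N\sum_{i\le N}\mathbb E\phi\big(\Delta_i/\sqrt M\big)+\frac6{\sqrt K}.$$
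*Consequently,*
$$A(mK^2m',\delta)\le A(m,\delta)A(m',\delta)+6/\sqrt K .$$

*Proof.* Split the indices into consecutive groups $J$ of length $mK$, and each group into $K$ blocks $B$ of length $m$. Let $F=F_{m,\delta}$. On each block,
$$\frac1m\sum_{i\in B}\phi(\Delta_i)\le1-\rho_m(S_B,e^{-\delta}S'_B)\le1-F(S_B)+F(e^{-\delta}S'_B).$$
The variables $F(S_B)$ are i.i.d., since $F$ ignores additive constants. The same holds for the variables $F(e^{-\delta}S'_B)$. Each of the two averages over $B\subset J$ has standard deviation at most $1/(2\sqrt K)$, whatever the coupling. By (3.1), the average of $\phi(\Delta_i)$ over $J$ is therefore at most $A(m,\delta)+Z_J$, where $Z_J\ge0$ and $\mathbb EZ_J\le K^{-1/2}$.

This average vanishes outside the event $G_J=\{\min_{i\in J}|\Delta_i|<1\}$. Hence its expectation is at most
$$A(m,\delta)\,\mathbb P(G_J)+K^{-1/2}.$$
Let $O_J$ be the sum of the ranges of $S$ and $S'$ over $J$. The reflection principle gives $\mathbb EO_J\le4\sqrt{mK}$. On $G_J$, every $i\in J$ has $|\Delta_i|\le1+O_J$. Thus, for every $i\in J$,
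$$\mathbb P(G_J)\le\mathbb E\phi(\Delta_i/\sqrt M)+\frac{1+\mathbb EO_J}{\sqrt M}\le\mathbb E\phi(\Delta_i/\sqrt M)+\frac5{\sqrt K}.$$
Averaging proves the first inequality.

Along each residue class modulo $M$, the sequences $S_i/\sqrt M$ and $S'_i/\sqrt M$ are standard walks of length $m'$, up to additive constants. The average of $\mathbb E\phi(\Delta_i/\sqrt M)$ over that class is at most $A(m',\delta)$. This proves the second inequality. ∎

The additive error in Lemma A.3 is too large when $\delta$ is very small. The next lemma removes this difficulty by alternating the product inequality with subadditivity in $\delta$.

**Lemma A.4 (Induction on scales).** *Suppose $D(m_0,\delta)\ge\beta\delta$ for all $0<\delta\le\delta_0$, and that $\eta=\beta\delta_0\in(0,1/2]$. Then there are integers $m_k$ such that, for all $k\ge0$ and $0<\delta\le\delta_0$,*
$$\log m_0\le2^{-k}\log m_k\le\log m_0+C\log(1/\eta),\qquad D(m_k,\delta)\ge g\big(e^{-4\eta}2^k\beta\delta\big).$$
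*The constant $C$ is universal.*

*Proof.* With a large universal $C_0$, set
$$K_k=\lceil C_0\eta^{-4}16^k\rceil,\qquad m_{k+1}=m_k^2K_k^2,\qquad\beta_0=\beta,\qquad\beta_{k+1}=\frac{2\beta_k}{1+2^{1-k}\eta}.$$
Then $2^{-k}\log m_k=\log m_0+\sum_{j<k}2^{-j}\log K_j$, which gives the first claim. Also $e^{-4\eta}2^k\beta\le\beta_k\le2^k\beta$. We show by induction that $D(m_k,\delta)\ge g(\beta_k\delta)$ for all $\delta\le\delta_0$. The case $k=0$ follows from the hypothesis.

First let $4^{-k}\delta_0/2\le\delta\le\delta_0$. Then $y=\beta_k\delta$ lies in $[e^{-2}2^{-k-1}\eta,\,2^k]$. For $C_0$ large,
$$\frac1{1+2y}-\frac1{(1+y)^2}=\frac{y^2}{(1+2y)(1+y)^2}\ge\frac{\min(y^2,1/y)}{12}\ge\frac6{\sqrt{K_k}} .$$
The induction hypothesis says $A(m_k,\delta)\le1/(1+y)$. Lemma A.3 now gives $A(m_{k+1},\delta)\le1/(1+2y)$. Hence
$$D(m_{k+1},\delta)\ge g(2\beta_k\delta)\ge g(\beta_{k+1}\delta).$$

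For smaller $\delta$, choose an integer $p$ with $p\delta\in[4^{-k}\delta_0/2,\,4^{-k}\delta_0]$. Lemma A.2(a) and the case just proved give
$$D(m_{k+1},\delta)\ge\frac{g(2\beta_kp\delta)}p=\frac{2\beta_k\delta}{1+2\beta_kp\delta}\ge\frac{2\beta_k\delta}{1+2^{1-k}\eta}=\beta_{k+1}\delta .\qquad∎$$

**Lemma A.5 (Effect of the drift).** *Under Assumption 3.1, for each $m\le n$ there is a random variable $R_m\ge0$, with $\mathbb ER_m\le\Gamma mh$, that has the following property. Let $u$ be a unit vector, $x_i=u^\top X_{ih}/\sqrt h$ and $e^{2\theta}=u^\top\Sigma u$. Let $F:\mathbb R^m\to[0,1]$ be measurable, even and invariant under additive constants. Then, for $z>0$,*
$$\mathbb P\big(|\bar F(x)-P_\theta F|>R_m+z\big)\le2e^{-nz^2/m}.$$

*Proof.* If $\widetilde W$ is a Brownian motion and $f$ is progressively measurable, the law of $\widetilde W+\int_0^\cdot f_s\,ds$ has relative entropy at most $\frac12\mathbb E\int f_s^2ds$ with respect to Wiener measure (Lehec, 2013, Proposition 1). By Pinsker's inequality, the total variation distance between the two laws is at most
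$$\tfrac12\Big(\mathbb E\int f_s^2\,ds\Big)^{1/2}.\tag{A.3}$$

Put $T=mh$ and $w=e^{-\theta}\Sigma^{1/2}u$, a unit vector. Then $e^{-\theta}u^\top dX_s=w^\top b_s\,ds+w^\top dW_s$. Consider the block covering $(t,t+T]$, and condition on $\mathcal F_t$. By (A.3), freezing the drift at $\nu=w^\top b_t$ changes the conditional mean of $F$ by at most $\frac12\sqrt{H_t}$, where
$$H_t=\mathbb E\Big[\int_t^{t+T}|b_s-b_t|^2ds\,\Big|\,\mathcal F_t\Big].$$
Because $F$ is even, the Cameron–Martin density for the constant drift $\nu$ may be replaced by its even part,
$$\mathcal Z=\cosh(\nu\widetilde W_T)\,e^{-\nu^2T/2}.$$
This has mean one and is at least $1-\nu^2T/2$. Removing the constant drift therefore changes the mean of $F$ by at most $\mathbb E(1-\mathcal Z)_+\le T|b_t|^2/2$.

Let $R_m$ be the average over blocks of $\frac12\sqrt{H_t}+\frac12T|b_t|^2$. It does not depend on $u$ or $F$, and $\mathbb ER_m\le\Gamma T$. Apply the Azuma–Hoeffding inequality to the block values of $F$ minus their conditional means, and use $2\lfloor n/m\rfloor\ge n/m$. ∎

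The last two lemmas are needed only for Theorem 4.

**Lemma A.6 (The constant $\kappa$).** *There is $\kappa\in(0,5]$ such that, whenever $m\to\infty$ and $\delta\log m\to\mu\in(0,\infty)$,*
$$1-\kappa\mu\le\liminf A(m,\delta)\le\limsup A(m,\delta)\le e^{-\kappa\mu}.$$

*Proof.* Define
$$\kappa=\limsup_{m\to\infty}\ \sup_{\delta\ge(\log m)^{-2}}\frac{D(m,\delta)}{\delta\log m}.$$
Theorem 1 gives $0<\kappa\le5$, and the first inequality follows from the definition.

Take a sequence $m_0\to\infty$, with $\ell=\log m_0$, and values $\delta_1\ge\ell^{-2}$ along which the ratio tends to $\kappa$. For $\delta\le\delta_0=\ell^{-3}$, Lemmas A.2(a) and A.1(c) give
$$D(m_0,\delta_1)\le(\delta_1/\delta)D(m_0,\delta)+5\delta\ell .$$
Hence $D(m_0,\delta)\ge(\kappa-o(1))\ell\delta$, uniformly in $\delta\le\delta_0$. Apply Lemma A.4, in which now $\eta\asymp\ell^{-2}$. For any fixed $0<\kappa'<\kappa$, a sufficiently large $m_0$ yields integers with $2^k\ell\le\log m_k\le2^{k+1}\ell$ and
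$$A(m_k,\delta)\le(1+\kappa'\delta\log m_k)^{-1}\qquad(k\ge0,\ \delta\le\delta_0).$$

Fix this $m_0$, and let $m\to\infty$ with $\delta\log m\to\mu$. Choose $k$ with $\log m_k\asymp\sqrt{\log m}$. Put $K=\lceil\log m\rceil^2$ and $p=\lfloor\log m/\log(m_kK^2)\rfloor$. Applying Lemma A.3 $p-1$ times, and then Lemma A.2(b), gives
$$A(m,\delta)\le(1+\kappa'\delta\log m_k)^{-p}+6p/\sqrt K+K^{-2}\longrightarrow e^{-\kappa'\mu}.$$
Let $\kappa'\uparrow\kappa$. ∎

**Lemma A.7 (Optimal exact coupling).** *Let $n\to\infty$, $\delta\log n\to\mu\in(0,\infty)$ and $\alpha<e^{-\kappa\mu}$. The walks $S$ and $e^{-\delta}S'$ of length $n$ can be coupled so that, with probability tending to one, they coincide at more than $\alpha n$ indices.*

*Proof.* Consider two $N$-step Gaussian bridges from $0$ to $0$, with step variances $1$ and $e^{-2\delta}$. Call a step *shared* if the bridges coincide at both of its ends. Let $B(N)$ be the supremum, over couplings, of the expected fraction of shared steps.

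A bridge with $NN'$ steps is obtained from a rescaled $N$-step bridge by adding independent $N'$-step bridges to its chords. Hence $B(NN')\ge B(N)B(N')$. Also $B(2)\ge1-\delta$ by Lemma A.1(a).

Steps 1–4 prove that, for each fixed $\nu>0$ and as $\delta\to0$, there are integers $N$ with
$$\delta\log N\to\nu,\qquad B(N)\ge1-\kappa\nu-o(1).\tag{A.4}$$

**Step 1: closeness on the largest scale.** Let $m=m_1K^2$, with $m_1=\lceil e^{\nu/\delta}\rceil$ and $K=\lceil1/\delta\rceil$. Fix an integer $p>\kappa\nu$, and put $x=\kappa\nu/p$. Take an optimal coupling and shift for $D(m,\delta/p)$. By Lemma A.6, the average of $\mathbb E\min(1,|\Delta_i|)$ is at most $x+o(1)$. Lemma A.6 and the first inequality of Lemma A.3, with $m'=1$, also give
$$\frac1m\sum_i\mathbb E\min(1,|\Delta_i|/\sqrt m)\le1-(1-x)e^x+o(1)\le x^2+o(1).$$
Glue $p$ copies of this coupling, multiplying them by $e^{-j\delta/p}$ for $j=0,\dots,p-1$ and adding the shifts. Both costs are subadditive and do not increase under contraction. Letting $p\to\infty$ sufficiently slowly, we obtain a coupling and shift for the parameter $\delta$ with
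$$\frac1m\sum_i\mathbb E\min(1,|\Delta_i|)\le\kappa\nu+o(1),\qquad\frac1m\sum_i\mathbb E\min(1,|\Delta_i|/\sqrt m)=o(1).$$
Since $\mathbb E|\Delta_i-\Delta_j|\le2\sqrt{|i-j|}$, the second relation implies $\max_i\mathbb E\min(1,|\Delta_i|/\sqrt m)=o(1)$.

**Step 2: closeness at both ends of a step.** Put $\pi(R)=m^{-1}\sum_i\mathbb P(|\Delta_i|\le R)$, so that $\pi(1)\ge1-\kappa\nu-o(1)$. Let $\omega=\lceil\log(1/\delta)\rceil$. By the pigeonhole principle, some $R\in\{\omega,\omega^3,\dots,\omega^{2\omega-1}\}$ satisfies
$$\pi(R\omega)-\pi(R/\omega)\le1/\omega .$$
Put $M=R^2$, so that $\delta\log M\to0$ and $M=o(m)$. Markov's inequality gives $\mathbb P(|\Delta_{i+M}-\Delta_i|>R\omega/2)\le4/\omega$. Therefore the average over $i\le m-M$ of
$$\mathbb P\big(|\Delta_i|\le R/\omega,\ |\Delta_{i+M}|\le R/\omega\big)$$
is at least $1-\kappa\nu-o(1)$.

Restrict to a residue class modulo $M$ for which the same bound holds, and divide by $R$. We obtain two walks with $m'\sim m/M$ steps, of variances $1$ and $e^{-2\delta}$. Their shifted difference $\Delta'$ is at most $1/\omega$ in modulus at both ends of an expected fraction at least $1-\kappa\nu-o(1)$ of the steps. By Step 1, the first and last values of $\Delta'$ are $o_P(\sqrt{m'})$.

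**Step 3: equal endpoints.** Choose $k=o(m')$ such that these two values are $o_P(\sqrt k)$. Prepend $k$ steps to each walk. Conditionally on the construction so far, the sums of these steps have laws $N(0,k)$ and $N(0,e^{-2\delta}k)$. A maximal coupling after translation makes their difference equal to the first value of $\Delta'$ with probability $1-o(1)$.

Append $k$ steps in the same way to cancel the last value. The conditional marginal laws of the new steps are fixed, so each walk still has independent Gaussian increments. Start both walks at $0$. With probability $1-o(1)$, they end at the same point and have difference $\Delta'$ on the middle part.

**Step 4: exact agreement.** Subdivide every step into $l$ steps by Gaussian bridges. Do this independently for different steps, coupling the $l-1$ inner points maximally. For fixed $l$, if the ends differ by at most $1/\omega$, the two conditional laws are at total variation distance $o(1)$, uniformly in the end values. When the coupling succeeds, at least $l-2$ of the new steps are shared.

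Let $l\to\infty$ sufficiently slowly. Multiply by $\sqrt l$, and subtract from each walk its overall chord. The subtraction does not change their difference when the endpoints coincide. This proves (A.4) with $N=l(m'+2k)$.

**Step 5: iteration.** Fix a large integer $p$, and take $N$ from (A.4) with $\nu=\mu/(p+1)$. Let $n_1=N^p2^L$, where $L$ is the largest integer with $n_1\le n/\log n$. Then $\delta L\to\nu/\log2$, and
$$\liminf B(n_1)\ge(1-\kappa\nu)^p(1-2\nu).$$
The right side tends to $e^{-\kappa\mu}$ as $p\to\infty$, so it exceeds $\alpha$ for large $p$.

Between $\log n$ and $2\log n+1$ intervals of length $n_1$ cover the indices. By Lemma A.1(a), the two walks can be made equal at the ends of all these intervals with probability $1-O(\delta\sqrt{\log n})=1-o(1)$. Fill in the intervals with independent copies of a nearly optimal coupling for $B(n_1)$. Chebyshev's inequality completes the proof. ∎
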